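# Identifying Initial Distributions in Labelled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once a strategy is fixed, a labelled Markov decision process turns each initial distribution into a distribution over traces. Kiefer and Tang showed how to decide in polynomial time whether some memoryless strategy makes two given initial distributions trace inequivalent. We exchange the quantifiers and ask for a *single* strategy that separates *all* mixtures of $k$ given distributions, where $k$ is part of the input. We give deterministic polynomial-time algorithms for strategies that see the current state and the trace so far, and for unrestricted strategies. For memoryless strategies the problem is polynomial-time equivalent to Edmonds' problem on symbolic determinants, and for memoryless deterministic strategies it is NP-complete, in both cases already with two labels. For strategies that see only the current state and the time, it is equivalent to Edmonds' problem in general, but is in P when all initial distributions are to be separated. We also show that memoryless strategies can take their coin biases from any set of $k$ values, and that $k-1$ values do not always suffice.

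## 1 Introduction

How much do the observable runs of a system reveal about where it started? In a *labelled Markov chain (LMC)*, an observer cannot tell two initial distributions apart exactly when they are *trace equivalent*, and linear algebra decides this in polynomial time [3, 18]. In a *labelled Markov decision process (MDP)* the answer depends on the strategy that resolves the nondeterminism.

Kiefer and Tang [11] gave polynomial-time algorithms that find a memoryless strategy, if there is one, making two given distributions trace inequivalent or two given states non-bisimilar. For bisimilarity they proved more: one memoryless strategy separates every pair of states that any memoryless strategy separates [11, Theorem 12]. Their algorithm for traces instead produces a list of strategies, and which of these works depends on the pair of distributions.

In this paper we ask when one strategy suffices for traces. Suppose that each user of a system has one of $k$ secret types, and that type $i$ starts the system in distribution $\mu_i$. An observer who knows the strategy and sees many independent runs learns the trace distribution of $\sum_i p_i\mu_i$, where $p$ gives the frequencies of the types. We say that the strategy *identifies* $\mu_1,\dots,\mu_k$ if this trace distribution determines $p$. The designer of a survey wants such a strategy, and the designer of a protocol that hides $p$ must rule it out. There may be none even if every two mixtures can be separated (Example 3).

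For a class of strategies we study the following problems:

- **ID** (identification): given an MDP and $\mu_1,\dots,\mu_k$, does some strategy in the class identify them?
- **OBS** (observability): given an MDP, does some strategy in the class make all initial distributions pairwise trace inequivalent?
- **UNIV** (universality): given an MDP, is some strategy in the class *universal*, that is, does it separate every pair of distributions that any strategy in the class separates?

For $k=2$ and memoryless strategies, ID is the problem $\mathrm{TV}>0$ of [11]. Table 1 shows our results. *Edmonds' problem* [4] asks, for square rational matrices $B_1,\dots,B_m$, whether $\det(\sum_i x_iB_i)$ is a nonzero polynomial. It is in RP [14]. No deterministic polynomial-time algorithm for it is known, and such an algorithm would imply circuit lower bounds [10].

| Strategies | What they see | OBS and UNIV | ID |
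|---|---|---|---|
| memoryless deterministic | state | NP-complete | NP-complete |
| memoryless | state | Edmonds | Edmonds |
| time-dependent | state and time | in P | Edmonds |
| trace-based | state and trace | in P | in P |
| general | whole path | in P | in P |

**Table 1.** Complexity of the three problems, with $k$ part of the input. "Edmonds" means equivalence to Edmonds' problem under polynomial-time many-one reductions.

Allowing memory thus leads to deterministic algorithms. For making MDPs *equivalent* it has the opposite effect: with general strategies that problem becomes undecidable for traces [7] and EXPTIME-complete for bisimilarity [12].

The closest earlier results concern one pair of distributions. Besides [11], they are the algorithm of Fijalkow, Kiefer and Shirmohammadi for comparing an MDP with an LMC [7], and a logarithmic-space reduction of the pairwise problem to LMCs by Fatmi, Kiefer, Main and Parker [6]. Zubia and Jansen [21] study the complexity of identifying the parameters of a hidden Markov model, a setting without a controller.

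Our problems also have relatives in control theory. Generic controllability and observability of linear systems have long been studied with graphs and matroids [13, 15], and time-varying systems are known to be more powerful than time-invariant ones [1, 16]. Our lower bounds adapt an idea of Ivanyos, Karpinski and Saxena [9], who showed that maximising the dimension of a cyclic submodule is as hard as Edmonds' problem.

Sections 3 and 4 contain the polynomial-time algorithms. Section 5 determines how many coin biases memoryless strategies need, extending the result of [11] that deterministic strategies suffice for $k=2$. Section 6 treats the other entries of Table 1, with three proofs deferred to the appendix.

## 2 Preliminaries

We follow the notation of [11]. Distributions are row vectors, column vectors are printed in bold, and $\mathbf 1$ is the all-ones vector. We write $\delta_s$ for the Dirac distribution on $s$, $\mathbf c_s$ for its transpose, and $\langle\cdot\rangle$ for linear span. Numbers in the input are rational and written in binary.

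We fix an MDP $\mathcal D=\langle S,\mathcal A,L,\varphi,\ell\rangle$ with $n=|S|$ states. Each state $s$ has a label $\ell(s)\in L$ and a nonempty finite set $\mathcal A(s)$ of actions. Each action $\mathsf m\in\mathcal A(s)$ has a successor distribution $\varphi(s,\mathsf m)$.

A *general* strategy $\sigma$ maps each finite path of states and actions to a distribution over the actions of its last state. Let $\Pr_{\mu,\sigma}(w)$ be the probability that the sequence of labels begins with $w\in L^*$ when the first state is drawn from $\mu$. We write $\mu\equiv_\sigma\nu$ if $\Pr_{\mu,\sigma}(w)=\Pr_{\nu,\sigma}(w)$ for all $w$. Otherwise $\sigma$ *separates* $\mu$ and $\nu$.

A *memoryless* strategy $\alpha$ depends only on the last state. It is *MD* if it is also deterministic. For $a\in L$, row $s$ of the $S\times S$ matrix $M_\alpha(a)$ is $\sum_{\mathsf m}\alpha(s)(\mathsf m)\varphi(s,\mathsf m)$ if $\ell(s)=a$, and zero otherwise.

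A *trace-based* strategy is a family $\sigma=(\sigma_w)_{w\in L^*}$ of memoryless strategies. In state $s$ it plays $\sigma_w(s)$, where $w$ lists the labels of the earlier states. It is *time-dependent* if $\sigma_w$ depends only on $|w|$. For trace-based $\sigma$ we have
$$\Pr\nolimits_{\mu,\sigma}(w)=\mu M_\sigma(w)\mathbf 1,\qquad\text{where } M_\sigma(\varepsilon)=I \text{ and } M_\sigma(wa)=M_\sigma(w)M_{\sigma_w}(a).$$

Define
$$\mathcal V=\langle M_{\alpha_1}(a_1)\cdots M_{\alpha_t}(a_t)\mathbf 1 : t\ge 0,\ \alpha_i\text{ memoryless},\ a_i\in L\rangle .$$

**Proposition 1** ([11, Lemmas 3 and 4]). *One can compute in polynomial time a basis $\mathcal B$ of $\mathcal V$ and, for each $\mathbf b\in\mathcal B$, an MD strategy $\alpha$ and a word $v$ with $|v|\le n-1$ and $\mathbf b=M_\alpha(v)\mathbf 1$.*

For any strategy $\sigma$, let $\mathcal V_\sigma$ be the span of the column vectors $(\Pr_{\delta_s,\sigma}(w))_{s\in S}$ for $w\in L^*$. For a class $\mathcal C$ of strategies let $\mathcal V_{\mathcal C}=\sum_{\sigma\in\mathcal C}\mathcal V_\sigma$. By Proposition 1, $\mathcal V_{\mathcal C}=\mathcal V$ for the first four classes in Table 1.

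Let $\Pi$ be the matrix with rows $\mu_1,\dots,\mu_k$. A strategy $\sigma$ is *identifying* if $p\Pi\equiv_\sigma q\Pi$ implies $p=q$, for all distributions $p,q$ on $\{1,\dots,k\}$. The *rank* of $\sigma$ is $\dim\Pi\mathcal V_\sigma$. Part 1 of the next lemma is the usual criterion for identifiability of finite mixtures [20].

**Lemma 2.**
1. *A strategy is identifying if and only if its rank is $k$.*
2. *A strategy $\sigma\in\mathcal C$ is universal in $\mathcal C$ if and only if $\mathcal V_\sigma=\mathcal V_{\mathcal C}$.*

*Proof.* We have $\mu\equiv_\sigma\nu$ if and only if $(\mu-\nu)\mathcal V_\sigma=0$. Both $\mathcal V_\sigma$ and $\Pi\mathcal V_\sigma$ contain an all-ones vector. A row vector annihilating either space therefore has sum zero, so it is a multiple of the difference of two distributions. Both claims follow. ∎

**Example 3.** Take states $q,r_0,r_1,z_0$ with label $a$ and a state $z_1$ with label $b$. The states $z_i$ are absorbing, $r_i$ moves to $z_i$, and $q$ has two actions, leading to $z_0$ and $z_1$. If a strategy started in $q$ moves to $z_1$ with probability $x$, then $\delta_q$ is equivalent to $(1-x)\delta_{r_0}+x\delta_{r_1}$. Any other value of $x$ separates this pair. So none of our classes contains a universal strategy.

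Now add, for $j\in\{1,2\}$ and $t\in\{q,r_0,r_1\}$, a state $(j,t)$ that has label $j$ and moves to $t$. Let $\mu_1=\delta_{(1,q)}$ and $\mu_2=\delta_{(2,q)}$. Let $\mu_3$ be uniform on $(1,r_0),(2,r_0)$, and let $\mu_4$ be uniform on $(1,r_1),(2,r_1)$. Under every time-dependent strategy, $\frac12\mu_1+\frac12\mu_2$ is equivalent to a mixture of $\mu_3$ and $\mu_4$. The trace-based strategy that chooses $z_0$ after label 1 and $z_1$ after label 2 has rank 4.

Given a basis of $\mathcal V_{\mathcal C}$, Lemma 2 yields polynomial-time reductions
$$\mathrm{OBS}\ \le\ \mathrm{UNIV}\ \le\ \mathrm{ID}. \tag{1}$$
For the first, keep the MDP if $\mathcal V_{\mathcal C}=\mathbb R^S$, and otherwise output the first MDP of Example 3. For the second, compute $S'\subseteq S$ such that restriction to $S'$ maps $\mathcal V_{\mathcal C}$ bijectively onto $\mathbb R^{S'}$. Then $\mathcal V_\sigma=\mathcal V_{\mathcal C}$ holds exactly when $\sigma$ identifies $(\delta_s)_{s\in S'}$.

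Our algorithms use the following form of the independent transversal problem of Rado [17].

**Lemma 4.** *Given nonempty finite lists $R_1,\dots,R_r$ of rational row vectors, consider the matrices whose $i$th row lies in the convex hull of $R_i$, for all $i$. Their maximal rank is attained by a matrix whose $i$th row lies in $R_i$, for all $i$. Such a matrix can be computed in polynomial time.*

*Proof.* A minor is linear in each row, so it is a convex combination of the corresponding minors of matrices with rows from the lists. This proves the first claim. It remains to find a largest linearly independent set with at most one vector from each list, and to fill the remaining rows arbitrarily. Such a set is a largest common independent set of a linear matroid and a partition matroid. The matroid intersection algorithm [5] computes one in polynomial time. ∎

## 3 Identification with Memory

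This section shows that ID is in P for trace-based and for general strategies. A trace-based strategy makes infinitely many choices, and exponentially many remain if the length of the traces is bounded polynomially. We first optimise over a given finite set of traces. Then we show how to grow a small set that attains the overall optimum.

A *test* is a pair $(w,\mathbf b)\in L^*\times\mathbb Q^S$. Its *column* under a trace-based strategy $\sigma$ is $\Pi M_\sigma(w)\mathbf b$. For a nonempty finite set $C$ of tests, let $\rho(C)$ be the maximum, over trace-based strategies, of the rank of the columns of $C$.

**Lemma 5.** *Given $C$, one can compute in polynomial time $\rho(C)$ and a deterministic trace-based strategy that attains it.*

*Proof.* We remove the matrix products by a block construction familiar from network coding [8]. Let $Y$ be the set of prefixes of the words in $C$. Let $N_\sigma$ be the matrix indexed by $Y\times S$ whose block $(w,wa)$ is $M_{\sigma_w}(a)$ whenever $wa\in Y$, and whose other blocks are zero. It is nilpotent, and block $(\varepsilon,w)$ of $(I-N_\sigma)^{-1}$ is $M_\sigma(w)$.

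Let $P$ be the matrix with $k$ rows that has $\Pi$ in block $\varepsilon$ and zeros elsewhere. Let $Q$ have one column for each $(w,\mathbf b)\in C$, with $\mathbf b$ in block $w$ and zeros elsewhere. The columns of $C$ form the matrix $P(I-N_\sigma)^{-1}Q$. By the Schur complement formula,
$$H_\sigma=\begin{pmatrix}I-N_\sigma&Q\\P&0\end{pmatrix}\quad\text{has rank}\quad n|Y|+\operatorname{rank}\big(P(I-N_\sigma)^{-1}Q\big). \tag{2}$$

Row $(w,s)$ of $H_\sigma$ depends only on $\sigma_w(s)$. It is the convex combination, with weights $\sigma_w(s)(\mathsf m)$, of the rows obtained from the single actions $\mathsf m\in\mathcal A(s)$. These weights can be chosen independently for different rows, and the last $k$ rows are constant. So Lemma 4 applies. Outside $Y$ we use any fixed MD strategy. ∎

Let $Z\subseteq L^*$ be finite, nonempty and prefix-closed. Put $C_Z=\{(w,\mathbf 1):w\in Z\}$, and define the *frontier* $\partial Z=\{wa:w\in Z,\ a\in L\}\setminus Z$. The next lemma says that single tests at the frontier detect whether any improvement is possible.

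**Lemma 6.**
1. *If $\rho(C_Z\cup\{(w,\mathbf b)\})=\rho(C_Z)$ for all $w\in\partial Z$ and $\mathbf b\in\mathcal B$, then every trace-based strategy has rank at most $\rho(C_Z)$.*
2. *Suppose $\rho(C_Z\cup\{(w,\mathbf b)\})>\rho(C_Z)$, where $w\in\partial Z$ and $\mathbf b=M_\alpha(v)\mathbf 1\in\mathcal B$. Then $Z'=Z\cup\{wu: u\text{ is a prefix of }v\}$ is prefix-closed and $\rho(C_{Z'})>\rho(C_Z)$.*

*Proof.* 1. Let $r=\rho(C_Z)$, and suppose that $\sigma$ has rank greater than $r$. Each word outside $Z$ has the form $wu$ with $w\in\partial Z$, and $M_\sigma(wu)\mathbf 1\in M_\sigma(w)\mathcal V$. Hence under $\sigma$ the columns of $C_Z\cup(\partial Z\times\mathcal B)$ have a nonzero minor of order $r+1$. Under some strategy $\sigma'$ the columns of $C_Z$ have a nonzero minor of order $r$.

Consider the strategies $((1-x)\sigma_u+x\sigma'_u)_{u\in L^*}$ for $x\in[0,1]$. Both minors are nonzero polynomials in $x$, so for some $x$ neither vanishes. Under that strategy the columns of $C_Z$ span a space of dimension $r$, and the column of some test in $\partial Z\times\mathcal B$ lies outside it. This contradicts the assumption.

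2. Let $\sigma$ attain $\rho(C_Z\cup\{(w,\mathbf b)\})$. All proper prefixes of $w$ lie in $Z$. So $Z'$ is prefix-closed, and the columns of these tests depend only on $(\sigma_u)_{u\in Z}$. No word $wu$ lies in $Z$, so we may set $\sigma_{wu}=\alpha$ for all $u\in L^*$ without changing the columns. Afterwards $M_\sigma(wv)\mathbf 1=M_\sigma(w)\mathbf b$. Thus all these columns occur among those of $C_{Z'}$. ∎

> **Algorithm 1.** Computing a trace-based strategy of maximal rank.
>
> 1. Compute $\mathcal B$ and set $Z:=\{\varepsilon\}$.
> 2. While some $w\in\partial Z$ and $\mathbf b=M_\alpha(v)\mathbf 1\in\mathcal B$ satisfy $\rho(C_Z\cup\{(w,\mathbf b)\})>\rho(C_Z)$, add all prefixes of $wv$ to $Z$.
> 3. Return a deterministic strategy that attains $\rho(C_Z)$.

**Theorem 7.** *A trace-based strategy of maximal rank can be computed in polynomial time. It is deterministic, and it agrees with one MD strategy outside a prefix-closed set of at most $1+(k-1)n$ traces. In particular, ID, UNIV and OBS are in P for trace-based strategies.*

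*Proof.* Initially $\rho(C_Z)=1$. Each iteration adds at most $n$ words to $Z$ and, by Lemma 6(2), increases $\rho(C_Z)$. So there are at most $k-1$ iterations, and $|Z|\le1+(k-1)n$ throughout. Checking the loop condition takes at most $1+|Z||L|n$ calls to Lemma 5, on inputs of polynomial size. The returned strategy has rank at least $\rho(C_Z)$, which is optimal by Lemma 6(1). The last claim follows from Lemma 2 and (1). ∎

The strategy stores the trace only while it lies in $Z$, so $kn+1$ memory states suffice. General strategies gain further power only by remembering the initial state.

**Corollary 8.** *A deterministic finite-memory strategy whose rank is maximal among general strategies can be computed in polynomial time. ID, UNIV and OBS are in P for general strategies.*

*Proof.* Let $\mathcal D'$ have state set $S\times S$, where $(s,t)$ has the label and actions of $t$ and the first component never changes. Start $\mathcal D'$ in $(s,s)$ when $\mathcal D$ starts in $s$. Every trace-based strategy of $\mathcal D'$ is then a general strategy of $\mathcal D$.

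For the converse we use the averaging argument of [3] and [7, Lemma 2.1]. Given a general strategy $\gamma$, let $\sigma_w((s,t))$ be the conditional distribution of its action at time $|w|$, given initial state $s$, earlier labels $w$ and current state $t$. If this event has probability zero, choose arbitrarily. By induction on $|w|$, the probability of emitting $w$ from $s$ and arriving in $t$ is the same under $\gamma$ and $\sigma$. So the two strategies give the same trace distribution from each $s$.

Now apply Theorem 7 to $\mathcal D'$. The space $\mathcal V_{\mathcal C}$ needed for (1) is the restriction of the space $\mathcal V$ of $\mathcal D'$ to the states $(s,s)$. ∎

## 4 Universality with a Clock

By Example 3, seeing the trace can be essential for ID. Here we show that for UNIV and OBS it is enough to see the time. The only obstacle to universality turns out to be a loss of information in a single step.

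Call a memoryless strategy $\alpha$ *lossless* if $\sum_{a\in L}M_\alpha(a)\mathcal V=\mathcal V$. The inclusion from left to right always holds. So $\alpha$ is lossless if and only if the matrix $F_\alpha$ with columns $M_\alpha(a)\mathbf b$, for $a\in L$ and $\mathbf b\in\mathcal B$, has rank $\dim\mathcal V$.

**Lemma 9.** *If a universal trace-based strategy exists, then so does a lossless MD strategy. In polynomial time one can find a lossless MD strategy or determine that there is none.*

*Proof.* Let $\sigma$ be trace-based. We have $M_\sigma(aw)\mathbf 1\in M_{\sigma_\varepsilon}(a)\mathcal V$ and $\mathbf 1=\sum_aM_{\sigma_\varepsilon}(a)\mathbf 1$. Hence $\mathcal V_\sigma\subseteq\sum_aM_{\sigma_\varepsilon}(a)\mathcal V$. If $\sigma$ is universal, then $\sigma_\varepsilon$ is therefore lossless. Row $s$ of $F_\alpha$ is a convex combination of fixed rows with weights $\alpha(s)(\mathsf m)$. Both claims now follow from Lemma 4. ∎

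**Theorem 10.** *The following are equivalent:*
1. *There is a universal trace-based strategy.*
2. *There is a lossless MD strategy.*
3. *There is a universal time-dependent strategy.*

*If they hold, a strategy as in 3 can be computed in polynomial time, and its choices after the first $(n-1)^2$ steps are arbitrary. Hence UNIV and OBS are in P for time-dependent strategies.*

*Proof.* In both classes universality means $\mathcal V_\sigma=\mathcal V$, so 3 implies 1. By Lemma 9, 1 implies 2.

Let $\beta$ be a lossless MD strategy. We construct a time-dependent strategy in phases. We maintain lossless memoryless strategies $\alpha_0,\dots,\alpha_{t-1}$ for the first $t$ steps. They determine the matrix $M(w)$ of every word $w$ with $|w|\le t$. We also maintain a set $W$ of such words, and the space $\mathcal U=\langle M(w)\mathbf 1:w\in W\rangle\subseteq\mathcal V$. Initially $t=0$ and $W=\{\varepsilon\}$.

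Suppose $\mathcal U\ne\mathcal V$. Compute a row vector $\lambda$ with $\lambda\mathcal U=0$ and $\lambda\mathcal V\ne0$. If $\lambda'\mathcal V\neq0$ and $\alpha$ is lossless, then $\lambda'M_\alpha(a)\mathcal V\ne0$ for some label $a$. So we can find, letter by letter, a word $w$ of length $t$ with $\lambda M(w)\mathcal V\ne0$. Choose $\mathbf b=M_\alpha(v)\mathbf 1\in\mathcal B$ with $\lambda M(w)\mathbf b\neq0$.

The strategy $\alpha$ need not be lossless, so we mix it with $\beta$. Put $\gamma_x=(1-x)\alpha+x\beta$. The polynomial $\lambda M(w)M_{\gamma_x}(v)\mathbf 1$ has degree at most $n-1$ and is nonzero at $x=0$. Some minor of $F_{\gamma_x}$ of order $\dim\mathcal V$ is nonzero at $x=1$, and it has degree at most $n$. Hence both are nonzero for some $x\in\{0,\frac1{2n},\frac2{2n},\dots,1\}$.

Append $|v|$ copies of this lossless strategy $\gamma_x$ to the sequence, and add $wv$ to $W$. Since $\lambda M(wv)\mathbf 1\ne0$, the dimension of $\mathcal U$ grows.

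After at most $n-1$ phases, each adding at most $n-1$ steps, we have $\mathcal U=\mathcal V$. Every continuation of the sequence is then universal. All action probabilities are multiples of $\frac1{2n}$, so all numbers computed have polynomial size. The complexity claims follow with Lemma 9 and (1). ∎

For OBS the criterion is particularly simple. A time-dependent strategy separating all initial distributions exists if and only if both of the following hold:

- Every two distinct distributions are separated by some MD strategy.
- For each label $a$, one can choose one action in each state labelled $a$ so that the successor distributions are linearly independent.

Indeed, the first condition says that $\mathcal V=\mathbb R^S$, and in that case the second says that a lossless MD strategy exists.

## 5 Randomisation in Memoryless Strategies

If a memoryless strategy separates two distributions, then so does an MD strategy [11, Theorem 6]. We now give the corresponding statement for $k$ distributions. A run may visit a state many times, so trace probabilities are polynomials of unbounded degree in the action probabilities. Nevertheless, the number of bad values of one parameter depends only on $k$.

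**Lemma 11.** *Let $\alpha$ be an identifying memoryless strategy, let $s\in S$, and let $\xi\in\mathbb R^{\mathcal A(s)}$ have sum zero. Whenever $\alpha(s)+x\xi$ is a distribution, let $\alpha_x$ be obtained from $\alpha$ by playing it in $s$. Then $\alpha_x$ fails to be identifying for at most $k-1$ values of $x$.*

*Proof.* We work in the ring $\mathcal R$ of real formal power series in the noncommuting variables $L$, which has no zero divisors. Put $A_x=\sum_{a\in L}M_{\alpha_x}(a)\,a$ and $A_x^*=(I-A_x)^{-1}=\sum_wM_{\alpha_x}(w)\,w$. Let $u=\sum_{\mathsf m}\xi(\mathsf m)\varphi(s,\mathsf m)$. Then $A_x-A_0=x\,\mathbf c_s\ell(s)u$, and therefore
$$A_x^*=A_0^*+x\,A_x^*\,\mathbf c_s\ell(s)u\,A_0^*.$$

For row vectors $\lambda\in\mathbb R^k$ define the series
$$f_x(\lambda)=\lambda\Pi A_x^*\mathbf 1,\qquad g_x(\lambda)=\lambda\Pi A_x^*\mathbf c_s\ell(s),\qquad e=uA_0^*\mathbf 1,\qquad h=uA_0^*\mathbf c_s\ell(s).$$
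By Lemma 2, $\alpha_x$ is identifying if and only if the linear map $f_x$ is injective. The identity above gives
$$f_x(\lambda)=f_0(\lambda)+x\,g_x(\lambda)\,e,\qquad g_x(\lambda)(1-xh)=g_0(\lambda). \tag{3}$$

If $e=0$, then $f_x=f_0$ and we are done. Otherwise let $\Lambda$ be the space of all $\lambda$ with sum zero and $f_0(\lambda)\in\mathcal Re$. For $\lambda\in\Lambda$ there is a unique series $q(\lambda)$ with $f_0(\lambda)=q(\lambda)e$. The map $q$ is linear, and it is injective because $f_0$ is. Fix a linear map $\pi:\mathcal R\to\Lambda$ with $\pi(q(\lambda))=\lambda$. Define $E:\Lambda\to\Lambda$ by $E(\lambda)=\pi(g_0(\lambda)-q(\lambda)h)$. This map does not depend on $x$.

Suppose $f_x(\lambda)=0$ with $\lambda\ne0$. The coefficient of the empty word shows that $\lambda$ has sum zero. By (3), $\lambda\in\Lambda$ and $q(\lambda)=-x\,g_x(\lambda)$. Multiplying on the right by $1-xh$ and using (3) again, we get
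$$q(\lambda)+x\big(g_0(\lambda)-q(\lambda)h\big)=0 .$$
Applying $\pi$ gives $\lambda+xE(\lambda)=0$. So $x$ is a root of $\det(I+xE)$. This polynomial has constant term 1 and degree at most $\dim\Lambda\le k-1$. ∎

Fix an order $\mathsf m_1,\dots,\mathsf m_r$ on the actions of each state. Every distribution over them can be generated by tossing coins with biases $\theta_1,\dots,\theta_{r-1}$: play the first action whose coin shows heads, or $\mathsf m_r$ if none does. For $\Theta\subseteq[0,1]$, a *$\Theta$-strategy* is a memoryless strategy generated with all biases in $\Theta$. The $\{0,1\}$-strategies are the MD strategies.

**Theorem 12.** *Let $\Theta\subseteq[0,1]$ have $k$ elements. If a memoryless strategy identifies $\mu_1,\dots,\mu_k$, then so does a $\Theta$-strategy. For every set $\Theta\subseteq[0,1]$ of $k-1\ge1$ rationals, there is an instance with $k$ distributions for which this implication fails.*

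*Proof.* The action distribution of a state is an affine function of each single bias. By Lemma 11, any one bias of an identifying strategy can be replaced by some element of $\Theta$ so that the strategy stays identifying. Do this for each bias in turn.

For the second claim let $\Theta=\{\theta_1,\dots,\theta_{k-1}\}$. Take states $s_1,\dots,s_k$ with label $a$, an absorbing state $z$ with label $b$, and $\mu_i=\delta_{s_i}$. For $i<k$, state $s_i$ loops with probability $\theta_i$ and otherwise moves to $z$. The first action of $s_k$ loops and the second moves to $z$. Let $\theta_k$ be the probability of the first action.

If $\theta_k=\theta_i$ for some $i<k$, then $\mu_k$ and $\mu_i$ are equivalent. Otherwise the probabilities $\theta_i^{\,j}$ of the words $a^{j+1}$, for $0\le j<k$, form a nonsingular Vandermonde matrix, so the strategy is identifying. ∎

In particular, if every state has at most two actions, then action probabilities that are multiples of $\frac1{k-1}$ suffice for $k\ge2$, however large the MDP is.

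## 6 Identification without the Trace

We turn to the remaining entries of Table 1. For $d\times d$ matrices $B_1,\dots,B_m$ write $B(x)=\sum_ix_iB_i$. Our main construction makes $\mathcal V_\alpha$ a copy of the left ideal generated by $B(x)$, taken once for each label.

**Proposition 13.** *Given linearly independent $B_1,\dots,B_m\in\mathbb Q^{d\times d}$, one can construct in polynomial time an MDP with two labels and $2+2d^2$ states, of which $m$ have two actions and the others have one, with the following property. If the memoryless strategy $\alpha$ plays the second actions with probabilities $x\in[0,1]^m$, then*
$$\dim\mathcal V_\alpha=2+2d\cdot\operatorname{rank}B(x).$$

*Proof.* Extend the given matrices to a basis $B_1,\dots,B_N$ of $\mathbb Q^{d\times d}$, where $N=d^2$. For $\mathbf y\in\mathbb R^{\{0,\dots,N\}}$ put $Y(\mathbf y)=\sum_{i=1}^N(y_i-y_0)B_i$. The map $Y$ is onto, and its kernel consists of the constant vectors.

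For $G\in\mathbb Q^{d\times d}$ let $\widehat G$ be the matrix determined by $(\widehat G\mathbf y)_0=0$ and $Y(\widehat G\mathbf y)=G\,Y(\mathbf y)$ for all $\mathbf y$. Then $\widehat G\mathbf 1=\mathbf 0$.

Let $J$ be the cyclic shift matrix of order $d$, and let $D=\operatorname{diag}(1,0,\dots,0)$. The products $J^iDJ^j$ span $\mathbb R^{d\times d}$. Put $G_{aa}=J$, $G_{bb}=D$ and $G_{ab}=G_{ba}=I$. Choose a rational $\eta>0$ such that all entries of the four matrices $\eta\widehat G_{cc'}$ are smaller than $\frac1{4(N+1)}$ in absolute value.

The states are the pairs $(c,i)$ with $c\in\{a,b\}$ and $0\le i\le N$, and $(c,i)$ has label $c$. An action with parameter $p$ leads from $(c,i)$
$$\text{to }(a,j)\text{ with probability }\frac{1-p}{N+1}+\eta\widehat G_{ca}(i,j),\qquad\text{to }(b,j)\text{ with probability }\frac{p}{N+1}+\eta\widehat G_{cb}(i,j).$$
Every state has an action with $p=\frac12$. The states $(a,1),\dots,(a,m)$ have a second action with $p=\frac34$. These are distributions by the choice of $\eta$ and because $\widehat G\mathbf 1=\mathbf 0$. Under $\alpha$, state $(a,i)$ has parameter $\frac12+\frac{x_i}4$ for $1\le i\le m$.

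Split $\mathbf y\in\mathbb R^S$ by label into $\mathbf y^a$ and $\mathbf y^b$, and let $\bar y^a,\bar y^b$ be the averages of their entries. Define $\Phi(\mathbf y)=(Y(\mathbf y^a),Y(\mathbf y^b))$. If $\Phi(\mathbf y)=(Y_a,Y_b)$, then the transition probabilities give
$$\begin{aligned}\Phi(M_\alpha(a)\mathbf y)&=\Big(\eta(JY_a+Y_b)+\tfrac14(\bar y^b-\bar y^a)B(x),\ 0\Big),\\ \Phi(M_\alpha(b)\mathbf y)&=\Big(0,\ \eta(Y_a+DY_b)\Big).\end{aligned} \tag{4}$$

Let $\mathcal W=\{GB(x):G\in\mathbb R^{d\times d}\}$, which has dimension $d\cdot\operatorname{rank}B(x)$. The space $\mathcal V_\alpha$ is the least space that contains $\mathbf 1$ and is closed under $M_\alpha(a)$ and $M_\alpha(b)$. It contains $M_\alpha(a)\mathbf 1$ and $M_\alpha(b)\mathbf 1$. These are the indicator vectors of the two labels, and they span the kernel of $\Phi$. So it suffices to prove $\Phi(\mathcal V_\alpha)=\mathcal W\times\mathcal W$.

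The space $\Phi^{-1}(\mathcal W\times\mathcal W)$ contains $\mathbf 1$ and, by (4), is closed under both matrices. This gives one inclusion.

For the other, let $\mathcal W'=\{X:(X,0)\in\Phi(\mathcal V_\alpha)\}$. Applying $M_\alpha(a)$ to the indicator vector of $b$ shows that $B(x)\in\mathcal W'$. Now let $\mathbf y\in\mathcal V_\alpha$ with $\Phi(\mathbf y)=(X,0)$. By (4) there are scalars $\kappa,\kappa'$ with
$$\begin{aligned}\Phi(M_\alpha(a)\mathbf y)&=(\eta JX+\kappa B(x),\,0),\\ \Phi(M_\alpha(b)\mathbf y)&=(0,\,\eta X),\\ \Phi(M_\alpha(abb)\mathbf y)&=(\eta^3DX+\kappa'B(x),\,0).\end{aligned}$$
By the first and third equations, $\mathcal W'$ is closed under left multiplication by $J$ and $D$. Hence $\mathcal W\subseteq\mathcal W'$. The second equation then gives $\{0\}\times\mathcal W\subseteq\Phi(\mathcal V_\alpha)$. ∎

For the upper bound, we express identification as the nonvanishing of a Gram determinant.

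**Proposition 14.** *For memoryless and for time-dependent strategies, ID is polynomial-time many-one reducible to Edmonds' problem.*

**Theorem 15.** *For memoryless strategies, each of ID, UNIV and OBS is equivalent to Edmonds' problem under polynomial-time many-one reductions. This holds already for MDPs with two labels and at most two actions per state.*

*Proof.* Replacing the matrices of an instance of Edmonds' problem by a basis of their span preserves the answer. In the MDP of Proposition 13 we have $\mathcal V_\alpha=\mathbb R^S$ if and only if $\det B(x)\ne0$. A polynomial is nonzero if and only if it is nonzero somewhere on $[0,1]^m$. So Edmonds' problem reduces to OBS. The reductions (1), which preserve the stated restrictions, and Proposition 14 close the cycle. ∎

Theorem 10 shows that a clock removes this difficulty for UNIV and OBS. It does not remove it for ID, because prescribed initial distributions can force all choices to be made at the same time.

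**Theorem 16.** *For time-dependent strategies, ID is equivalent to Edmonds' problem under polynomial-time many-one reductions.*

Finally, MD strategies restrict $x$ in Proposition 13 to $\{0,1\}^m$. Nonsingularity over such a finite domain is NP-hard [2]. The appendix gives a direct reduction from Set Splitting.

**Theorem 17.** *For MD strategies, ID, UNIV and OBS are NP-complete, already for MDPs with two labels and at most two actions per state.*

## 7 Conclusions

For traces, unlike for bisimilarity, a single strategy may be unable to make all the distinctions that different strategies can make. We have classified, for five classes of strategies, the problem of deciding when it can. If the controller sees the trace, its choices after different traces are independent, and matroid intersection finds an optimal strategy. A memoryless controller must repeat its choices, and these repetitions can encode any symbolic determinant.

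Our lower bounds need $k$ to grow with the input. For memoryless strategies, ID is in P when $k=2$ [11], and we do not know whether it is in P for every fixed $k$. Our results are also qualitative. They do not bound the number of runs needed to estimate the mixture, and finding strategies that keep this number small remains open.

## References

1. B. D. O. Anderson and J. B. Moore. Time-varying feedback laws for decentralized control. *IEEE Transactions on Automatic Control*, 26(5), 1981.
2. J. F. Buss, G. S. Frandsen and J. O. Shallit. The computational complexity of some problems of linear algebra. *Journal of Computer and System Sciences*, 58(3), 1999.
3. L. Doyen, T. A. Henzinger and J.-F. Raskin. Equivalence of labeled Markov chains. *International Journal of Foundations of Computer Science*, 19(3), 2008.
4. J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B, 1967.
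5. J. Edmonds. Matroid intersection. *Annals of Discrete Mathematics*, 4, 1979.
6. S. Z. Fatmi, S. Kiefer, J. C. A. Main and D. Parker. Perturbation equivalence in labelled Markov chains. arXiv:2609.13401, 2026.
7. N. Fijalkow, S. Kiefer and M. Shirmohammadi. Trace refinement in labelled Markov decision processes. *Logical Methods in Computer Science*, 16(2), 2020.
8. N. J. A. Harvey, D. R. Karger and K. Murota. Deterministic network coding by matrix completion. In *SODA*, 2005.
9. G. Ivanyos, M. Karpinski and N. Saxena. Deterministic polynomial time algorithms for matrix completion problems. *SIAM Journal on Computing*, 39(8), 2010.
10. V. Kabanets and R. Impagliazzo. Derandomizing polynomial identity tests means proving circuit lower bounds. *Computational Complexity*, 13, 2004.
11. S. Kiefer and Q. Tang. Comparing labelled Markov decision processes. In *FSTTCS*, 2020. arXiv:2009.11643.
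12. S. Kiefer and Q. Tang. Strategies for MDP bisimilarity equivalence and inequivalence. In *CONCUR*, 2022.
13. C.-T. Lin. Structural controllability. *IEEE Transactions on Automatic Control*, 19(3), 1974.
14. L. Lovász. On determinants, matchings, and random algorithms. In *FCT*, 1979.
15. K. Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.
16. S. Poljak. On the gap between the structural controllability of time-varying and time-invariant systems. *IEEE Transactions on Automatic Control*, 37(12), 1992.
17. R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13, 1942.
18. W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 21(2), 1992.
19. L. G. Valiant. Completeness classes in algebra. In *STOC*, 1979.
20. S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39(1), 1968.
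21. M. Zubia and N. Jansen. On the computational complexity of hidden Markov model identification. arXiv:2610.09104, 2026.

## A Proofs of Section 6

**Proof of Proposition 14.** We first show that if an identifying strategy exists in the class, then one attains rank $k$ on words of length at most $h=kn$. For memoryless $\alpha$, words of length at most $n-1$ already span $\mathcal V_\alpha$ [18].

For time-dependent strategies, let $r_t$ be the maximal rank of the columns $\Pi M_\sigma(w)\mathbf 1$ with $|w|\le t$. Suppose some time-dependent strategy has rank greater than $r_t$. Mixtures of time-dependent strategies are time-dependent, so the proof of Lemma 6(1) applies with $Z=L^{\le t}$. It yields a time-dependent $\sigma$, a word $w$ of length $t+1$ and $\mathbf b=M_\alpha(v)\mathbf 1\in\mathcal B$ such that the columns of $C_Z\cup\{(w,\mathbf b)\}$ have rank $r_t+1$.

Setting $\sigma_u=\alpha$ for all $|u|>t$ preserves these columns and turns the last one into $\Pi M_\sigma(wv)\mathbf 1$. Hence $r_{t+n}>r_t$. Since $r_0=1$, the claimed bound follows.

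As $M_\sigma(w)\mathbf 1=\sum_aM_\sigma(wa)\mathbf 1$, words of length exactly $h$ suffice. So the instance is positive if and only if some strategy in the class makes
$$\Gamma=\sum_{w\in L^h}\big(\Pi M_\sigma(w)\mathbf 1\big)\big(\Pi M_\sigma(w)\mathbf 1\big)^{\mathsf T}$$
nonsingular.

Introduce variables for the probabilities of all but one action of each state. In the time-dependent case use separate variables for each time $t<h$. The valuations that describe strategies form a set with nonempty interior. So the instance is positive if and only if $\det\Gamma$ is a nonzero polynomial.

Let $\alpha_t$ be the memoryless strategy used at time $t$, and let $T_t=\sum_aM_{\alpha_t}(a)$. Let $\Delta$ be the diagonal 0/1 matrix on $S\times S$ that selects the pairs with equal labels. Then
$$K_t:=\sum_aM_{\alpha_t}(a)\otimes M_{\alpha_t}(a)=\Delta(T_t\otimes I)(I\otimes T_t),\qquad \Gamma(i,j)=(\mu_i\otimes\mu_j)K_0\cdots K_{h-1}(\mathbf 1\otimes\mathbf 1).$$

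Placing these $k^2$ products in block-diagonal matrices gives the diagonal matrix of all entries of $\Gamma$. Multiplying it on both sides by suitable 0/1 matrices gives $\Gamma$ itself. Thus we can compute in polynomial time matrices $A_1,\dots,A_r$ with affine entries and $\Gamma=A_1\cdots A_r$.

The last step is standard [19]. Let $N$ have $A_1,\dots,A_r$ on its block superdiagonal. Let $P$ select the first block row and $Q$ the last block column. Then $P(I-N)^{-1}Q=\Gamma$ and $\det(I-N)=1$. So the block matrix in (2) has determinant $\pm\det\Gamma$. Write this block matrix as $H_0+\sum_ix_iH_i$. By homogeneity, its determinant is nonzero if and only if $\det(x_0H_0+\sum_ix_iH_i)$ is nonzero. This is an instance of Edmonds' problem. ∎

**Proof of Theorem 16.** One direction is Proposition 14. For the other, let $B_1,\dots,B_m\in\mathbb Q^{d\times d}$, and put $B_l(0,j)=0$ for all $l$ and $j$.

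The MDP has states $(i,j)$ with label $j$, for $0\le i\le d$ and $1\le j\le d$. It also has states $q_0,\dots,q_m,z_0$ with label $a$ and a state $z_1$ with label $b$. The states $z_0$ and $z_1$ are absorbing.

State $(i,j)$ moves to $q_l$ with probability $\frac1{m+1}+\eta B_l(i,j)$ for $1\le l\le m$, and to $q_0$ with the remaining probability. Here $\eta>0$ is a rational small enough to make all these probabilities positive. Every $q_l$ has an action leading to $z_0$. For $l\ge1$ it has a second action leading to $z_1$. For $0\le i\le d$ let $\mu_i$ be uniform on $(i,1),\dots,(i,d)$.

Only the choices at time 1 matter. Let $x_l$ be the probability of the second action of $q_l$ at that time. From $\mu_i$, the only infinite traces are $jab^\omega$ and $ja^\omega$ for $1\le j\le d$. For each $j$ their probabilities sum to $\frac1d$, and
$$\Pr\nolimits_{\mu_i,\sigma}(jab)-\Pr\nolimits_{\mu_0,\sigma}(jab)=\frac\eta d\,B(x)(i,j).$$
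So the $d$ differences $\Pr_{\mu_i,\sigma}-\Pr_{\mu_0,\sigma}$ are linearly independent if and only if $\det B(x)\ne0$. Their independence is equivalent to $\sigma$ identifying $\mu_0,\dots,\mu_d$. Hence an identifying time-dependent strategy exists if and only if $\det B(x)$ is a nonzero polynomial. ∎

**Proof of Theorem 17.** For membership in NP, guess an MD strategy $\alpha$ and compute a basis of $\mathcal V_\alpha$ [18]. By (1), it remains to show that OBS is NP-hard.

The NP-complete Set Splitting problem asks, for subsets $C_1,\dots,C_r$ of $\{1,\dots,q\}$, whether some 2-colouring leaves no $C_i$ monochromatic. Let $B(x_0,\dots,x_q)$ be the diagonal matrix with entries
$$x_0,\qquad x_0+x_j\quad(1\le j\le q),\qquad \sum_{j\in C_i}x_j\ \text{ and }\ \sum_{j\in C_i}(x_0-x_j)\quad(1\le i\le r).$$
The first $q+1$ entries determine $x$, so the coefficient matrices are linearly independent. At a point $x\in\{0,1\}^{q+1}$, the matrix is nonsingular if and only if $x_0=1$ and the colouring $(x_1,\dots,x_q)$ splits every $C_i$. So the MDP of Proposition 13 has an MD strategy with $\mathcal V_\alpha=\mathbb R^S$ if and only if the Set Splitting instance is positive. ∎
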